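# Lower Bounds for Mixed Correlation Functions of the Two-Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-matrix model, the trace of a product of two resolvents has a determinantal expectation. We show how far this simplicity extends to longer words. For Gaussian matrices with any fixed nondegenerate rational covariance, the exact evaluation of $\langle \operatorname{Tr} w(M_1,M_2)\rangle$ is #P-hard. If one of the two variances is nonzero, matrices of size $N=O(\sqrt L)$ suffice to count the solutions of a Boolean circuit of size $L$. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent $N^2$ in the cost of direct integration then cannot be lowered to $N^{2-\epsilon}$, whereas non-mixed correlators have exponent $O(N)$. Both lower bounds extend to high-precision evaluation for confining polynomial potentials with rational coefficients, if extra traces of bounded length are allowed. Unconditionally, the angular integral of a trace of $2R$ alternating resolvents needs exactly $R!$ determinants with rational symbols, for $R\ge2$, $N\ge 2R-2$ and generic spectral parameters.

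## 1 Introduction and main results

Matrix integrals count discrete surfaces. With two matrices the polygons carry two colours, and the model describes Ising spins on a random lattice. A trace inserted in the integral opens a boundary, and the word inside the trace prescribes the colours along it.

Most exact results rest on one fact: an integral over about $N^2$ matrix entries collapses to an integral over about $N$ eigenvalues. A trace containing both matrices also depends on their relative angles. Bertola and Eynard [1] showed that the angles can nevertheless be eliminated for a boundary made of two arcs. They closed by asking whether longer words behave in the same way, against the prevailing opinion that the angular integration makes finite-$N$ computations infeasible.

The aim of this paper is to prove that, for general words, the prevailing opinion is correct in a precise sense, even for Gaussian potentials and a single boundary.

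### 1.1 Definition and notation

Let $M_1,M_2$ be Hermitian $N\times N$ matrices with probability measure proportional to
$$
e^{-S}\,dM_1\,dM_2,\qquad S=\operatorname{Tr}\big(V_1(M_1)+V_2(M_2)-M_1M_2\big).
$$
Their spectra are $X=\operatorname{diag}(\xi_i)$ and $Y=\operatorname{diag}(\eta_i)$, and $\Delta$ is the Vandermonde determinant. We call the potentials *confining* if $V_1(\xi)+V_2(\eta)-\xi\eta\ge\delta(\xi^2+\eta^2)-C$ on $\mathbb R^2$ for some $\delta>0$ and some $C$.

The *Gaussian model with covariance $(a,b,c)$* is defined by Wick's rule with
$$
\langle (M_\alpha)_{ij}(M_\beta)_{kl}\rangle=\begin{pmatrix}a&c\\c&b\end{pmatrix}_{\alpha\beta}\delta_{il}\delta_{jk}.
$$
No positivity is required. Three cases are of particular interest:

- The potentials $g_1\xi^2/2$ and $g_2\eta^2/2$ give $(g_2,g_1,1)/(g_1g_2-1)$.
- Two independent GUE matrices give $(1,1,0)$.
- A complex Gaussian matrix and its adjoint give $(0,0,1)$.

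### 1.2 Correlation functions

We study $\langle\operatorname{Tr}w\rangle$, where $w$ is a word of length $n$ in $M_1,M_2$. For one GUE matrix, Harer and Zagier [2] found
$$
\langle \operatorname{Tr}M^{2k}\rangle=(2k-1)!!\sum_{j}2^j\binom kj\binom N{j+1}. \tag{1.1}
$$
For two arcs and general potentials, the result of [1] is
$$
\Big\langle\operatorname{Tr}\frac1{x-M_1}\frac1{y-M_2}\Big\rangle=1-\det\Big[\mathbf 1_N-\pi_N\frac1{x-Q}\frac1{y-P}\pi_N^t\Big]. \tag{1.2}
$$
Here $Q,P$ are the recursion matrices of the biorthogonal polynomials, and $\pi_N$ projects on the first $N$ coordinates. The proof rests on the work of Morozov [3] and Shatashvili [4] on the case $R=1$ of the angular integral
$$
I_R=\Delta(X)\Delta(Y)\int_{U(N)}dU\,e^{\operatorname{Tr}XUYU^\dagger}\operatorname{Tr}\prod_{k=1}^R\frac1{x_k-X}\,\frac1{y_k-UYU^\dagger}.
$$

Eynard and Prats Ferrer [5] computed $I_R$ for every $R$, using commuting matrices of size $R!$. Eynard and Orantin [6] solved the planar limit. Other expressions for such integrals are still being sought; see for instance [7]. These works give formulas, and leave open whether much shorter ones exist.

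### 1.3 The cost of a formula

The input is the word $w$, written letter by letter, and the size $N$, written in unary. Hardness is understood under polynomial-time Turing reductions. In a Gaussian model with fixed rational covariance there are two elementary upper bounds.

- Any correlator of degree $n$ can be computed in time $(n+N)^{O(N^2)}$. One expands it in the $2N^2$ matrix entries and integrates each monomial.
- A *non-mixed* correlator, that is, a product of traces each containing only one of the matrices, can be computed in time $(n+N)^{O(N)}$. One expands it in the $2N$ eigenvalues, using the Itzykson–Zuber formula [8] when $c\ne0$.

To compare these exponents we use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [9]. It says that there is no $\epsilon>0$ for which satisfiability of CNF formulas of length $L$ can be decided in time $O(2^{L^{1-\epsilon}})$. We do not use the stronger Exponential Time Hypothesis, whose refutation has recently been announced; see [10].

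The closest hardness results we know concern other integrals. Kunisky, Moore and Wein [11, Theorem 5.3] treat graph moments of Gaussian tensors. Heuer [12] proved that commutator length in free groups is NP-complete. That length is the least genus of a Wick pairing for a word in two complex matrices and their adjoints. Such an argument is unavailable for two GUE matrices, where the least genus never exceeds one.

### 1.4 The main results

The size of a Boolean circuit is its total number of inputs and NAND gates.

**Theorem 1.1.** *Fix a rational covariance with $ab\ne c^2$ and $(a,b)\neq(0,0)$. The number of satisfying assignments of a circuit of size $L$ can be computed in time $L^{O(1)}$ from the exact values of single-trace Gaussian correlators $\langle\operatorname{Tr}w\rangle$ with*
$$
\boxed{\;N=6\lceil\sqrt L\,\rceil+1,\qquad n\le L^{O(1)}.\;}
$$

**Theorem 1.2.** *Fix a rational covariance $(a,b,c)$.*

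1. *The exact evaluation of $\langle\operatorname{Tr}w\rangle$ takes polynomial time if $ab=c^2$, and is #P-hard otherwise.*
2. *Assume SH, $ab\ne c^2$ and $(a,b)\ne(0,0)$. Then no algorithm evaluates $\langle\operatorname{Tr}w\rangle$ in time $(n+N)^{O(N^{2-\epsilon})}$, for any $\epsilon>0$.*

For two independent GUE matrices, the coefficient of $N^{n/2+1-2g}$ in $\langle\operatorname{Tr}w\rangle$ counts the colour-preserving gluings of a two-coloured polygon into an orientable surface of genus $g$. These two-colour Harer–Zagier numbers are therefore #P-hard to compute.

No choice of confining potentials removes the difficulty, once short boundaries may be added to the long one.

**Theorem 1.3.** *Fix confining polynomial potentials with rational coefficients and degrees at most $d$. Consider the problem of evaluating*
$$
\Big\langle \operatorname{Tr}w\;(\operatorname{Tr}M_1M_2)^{k_0}\prod_{j=1}^d(\operatorname{Tr}M_1^j)^{k_j}(\operatorname{Tr}M_2^j)^{l_j}\Big\rangle_{V_1,V_2} \tag{1.3}
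$$
*to a given number of binary places, all integers being written in unary. This problem is #P-hard. Under SH, inputs of length $\Lambda$ cannot be treated in time $\Lambda^{O(N^{2-\epsilon})}$, for any $\epsilon>0$.*

The last result needs no hypothesis from complexity theory. A *representation by $m$ determinants* is an identity in $X,Y$ of the form
$$
I_R=\sum_{r=1}^m\alpha_r\det\big[\lambda_r(\xi_i,\eta_j)\,e^{\xi_i\eta_j}\big]_{i,j\le N}. \tag{1.4}
$$
The *symbols* $\lambda_r$ are rational functions of $(\xi,\eta)$. They and the constants $\alpha_r$ may depend in any way on $x,y,N$. Integration over the eigenvalues turns each term into a determinant of the kind that appears in (1.2). Formula (1.2) itself comes from the two symbols $1$ and $1-1/((x-\xi)(y-\eta))$.

**Theorem 1.4.** *Let $R\ge2$ and $N\ge2R-2$. For $(x,y)$ outside a proper algebraic subset of $\mathbb C^{2R}$, the least possible $m$ in (1.4) is $R!$.*

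The upper bound in Theorem 1.4 follows from [5]. What is new is that it cannot be improved.

Our strategy for Theorem 1.1 is arithmetic. Modulo a prime $p$, after division by an explicit constant, the powers $M_1^{2p},M_1^{2p^2},\dots$ behave like independent diagonal matrices with independent entries. This lets us steer the summation indices of a trace by the choice of exponents alone. The off-diagonal entries of $M_2$ then impose of the order of $N^2$ linear equations.

Two earlier ideas enter here. Packing problems were encoded in exponents in [12] and in the work of Ikenmeyer, Pak and Panova on characters [13]. Coefficient extraction modulo $p$ serves as an analogue of integration in [14].

## 2 Proofs of the theorems

### 2.1 The unitary integral: proof of Theorem 1.4

Define a symmetric matrix indexed by $\pi,\pi'\in S_R$:
$$
\mathcal M(\xi,\eta)_{\pi\pi'}=\frac{(-1)^R\prod_{j:\,\pi(j)=\pi'(j)}\big(1-(x_j-\xi)(y_{\pi(j)}-\eta)\big)}{\prod_{j=1}^R(x_j-\xi)(y_j-\eta)}. \tag{2.1}
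$$
Let $E_\pi=\sum_jx_jy_{\pi(j)}$, and write $\pi\sim\pi'$ if the two differ by a transposition. Let $\mathcal A$ be the matrix with diagonal entries $-E_\pi$, entries $1$ where $\pi\sim\pi'$, and zeros elsewhere.

We use Theorems 4.1, 5.2, 5.3 and B.1 of [5], with the signs of $Y$ and $y$ reversed. They state that the matrices $\mathcal M(\xi,\eta)$ commute with each other and with $\mathcal A$, and that for $R\ge2$
$$
I_R=C_{N,R}\sum_{\rho\in S_N}\operatorname{sgn}(\rho)\,e^{\sum_i\xi_i\eta_{\rho(i)}}\Big(\prod_{i=1}^N\mathcal M(\xi_i,\eta_{\rho(i)})\Big)_{\pi_0\pi_1}. \tag{2.2}
$$
Here $C_{N,R}\neq0$, $\pi_0$ is the identity and $\pi_1$ is a cyclic shift. Up to normalization and signs, the same matrices occur in the Gaudin model [15, Lemma 2.8].

Suppose that $\mathcal A$ has simple spectrum. Its eigenvectors $v_\sigma$ are then eigenvectors of $\mathcal M(\xi,\eta)$, with rational eigenvalues $\lambda_\sigma(\xi,\eta)$. Hence
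$$
F:=\Big(\prod_{i=1}^N\mathcal M(\xi_i,\eta_i)\Big)_{\pi_0\pi_1}=\sum_{\sigma}\frac{v_\sigma(\pi_0)v_\sigma(\pi_1)}{v_\sigma^tv_\sigma}\prod_{i=1}^N\lambda_\sigma(\xi_i,\eta_i). \tag{2.3}
$$
Inserting this in (2.2) gives a representation by $R!$ determinants.

Conversely, suppose (1.4) holds. The exponentials in (2.2) are linearly independent over the rational functions, so
$$
C_{N,R}F=\sum_{r=1}^m\alpha_r\prod_i\lambda_r(\xi_i,\eta_i).
$$
We apply Sylvester's catalecticant bound. Regard $F$ as a kernel between the first $R-1$ pairs $(\xi_i,\eta_i)$ and the remaining ones. Its rank is at most $m$. After the denominators in (2.1) are cleared, this is the rank of a finite matrix whose entries are polynomials in $x,y$. It therefore suffices to find one point $(x,y)$ at which $\mathcal A$ has simple spectrum and this rank equals $R!$.

Take $x,y$ real, with distinct $x_j$, distinct $y_j$ and distinct $E_\pi$. Replace $x$ by $x/\varepsilon$ and let $\varepsilon\to0$. For small $\varepsilon$ the spectrum is simple, and the eigenvectors can be labelled by $\sigma\in S_R$ so that $v_\sigma(\sigma)=1$ and $v_\sigma(\pi)=O(\varepsilon)$ for $\pi\ne\sigma$.

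*The coefficients in (2.3) are nonzero.* For $\pi\ne\sigma$ the eigenvector equation reads
$$
\big(E_\pi-E_\sigma+O(\varepsilon)\big)v_\sigma(\pi)=\varepsilon\sum_{\pi'\sim\pi}v_\sigma(\pi').
$$
Induction on the distance $h$ from $\sigma$ to $\pi$ gives
$$
v_\sigma(\pi)=\varepsilon^h\sum_{\sigma\sim\rho_1\sim\dots\sim\rho_h=\pi}\ \prod_{j=1}^h\frac1{E_{\rho_j}-E_\sigma}+O(\varepsilon^{h+1}).
$$
If $x_j$ increases and $y_{\sigma(j)}$ decreases with $j$, every denominator is positive by the rearrangement inequality. Each leading coefficient is thus a nonzero rational function of $(x,y)$. We choose $(x,y)$ so that none of them vanishes.

*The products of symbols are independent.* Let $\operatorname{res}_{kl}$ denote multiplication by $(x_k/\varepsilon-\xi)(y_l-\eta)$, followed by evaluation at $\xi=x_k/\varepsilon$, $\eta=y_l$. In $\operatorname{res}_{kl}\mathcal M_{\pi\pi'}$ the denominator has order $\varepsilon^{1-R}$. A factor of the numerator has order $\varepsilon^{-1}$ if $j\ne k$ and $\pi(j)\ne l$, and equals $1$ otherwise. The entry therefore tends to $-1$ if $\pi=\pi'$ and $\pi(k)=l$, and to $0$ in all other cases. It follows that $\operatorname{res}_{kl}\lambda_\sigma\to-\delta_{\sigma(k),l}$, and so
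$$
\prod_{k=1}^{R-1}\big(-\operatorname{res}_{k,\tau(k)}\lambda_\sigma\big)\longrightarrow\delta_{\sigma\tau}\qquad(\sigma,\tau\in S_R).
$$
Thus the $R!$ functions $\prod_{i\le j}\lambda_\sigma(\xi_i,\eta_i)$ are linearly independent for $j=R-1$ and small $\varepsilon$. They remain so for larger $j$, because $\lambda_\sigma\to1$ as $\xi\to\infty$.

Both groups of variables contain at least $R-1$ pairs, so (2.3) has rank $R!$. ∎

### 2.2 Gaussian correlators modulo a prime

Assume $a\ne0$, exchanging the two matrices if necessary, and put $\kappa=b-c^2/a\neq0$. The matrix $G=M_2-(c/a)M_1$ has variance $\kappa$ and is independent of $M_1$.

Write $(\theta)_\mu=\theta(\theta+1)\cdots(\theta+\mu-1)$. In this section $\theta=1/2$; the appendix uses $\theta=1$. Let $\mathbb E_0$ be the average over independent $\xi_i$ with vanishing odd moments and $\mathbb E_0\,\xi^{2\mu}=(2a)^\mu(\theta)_\mu$. The average over the spectrum of $M_1$ is
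$$
\mathbb Ef=\frac{\mathbb E_0[\Delta^2f]}{\mathbb E_0[\Delta^2]},\qquad \mathbb E_0[\Delta^2]=a^{N(N-1)/2}\prod_{j=1}^Nj!\,.
$$

A *walk* is a map $\gamma$ from the *positions* $t\in\mathbb Z/s\mathbb Z$ to the *indices* $1,\dots,N$. For $w=\prod_{t=1}^sM_1^{2\mu_t}M_2$, diagonalizing $M_1$ gives
$$
\langle\operatorname{Tr}w\rangle=\sum_\gamma\mathbb E\Big[F_\gamma\prod_t\xi_{\gamma_t}^{2\mu_t}\Big],\qquad F_\gamma=\Big\langle\prod_t\Big(\frac caX+G\Big)_{\gamma_t\gamma_{t+1}}\Big\rangle_G. \tag{2.4}
$$
Both sides are rational in $(a,b,c)$, so the identity needs no positivity. Each $F_\gamma$ is a polynomial in $\xi$ with coefficients in $\mathbb Z[c/a,\kappa]$.

Put $\Phi(\gamma)=\mathbb EF_\gamma$. This weight is invariant under permutations of the indices. Let $n_{ij}$ be the number of steps of $\gamma$ from $i$ to $j$, and call $\gamma$ *balanced* if $n_{ij}=n_{ji}$ for all $i,j$. When all $n_{ii}$ vanish, Wick's rule gives
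$$
\Phi(\gamma)=\begin{cases}\kappa^{s/2}\prod_{i<j}n_{ij}!&\text{if $\gamma$ is balanced,}\\0&\text{otherwise.}\end{cases} \tag{2.5}
$$

Call a prime $p>N+s$ *good* if $a$ and $\kappa$ are units at $p$ and $c$ is $p$-integral. A congruence between rational numbers includes the assertion that both are $p$-integral.

**Lemma 2.1.** *Let $p$ be an odd prime, $\theta\in\{1/2,1\}$ and $H=\theta(p-1)$. Let $\mu=\sum_{k=1}^Dd_kp^k$ with arbitrary integers $d_k\ge0$. Then*
$$
\frac{(\theta)_\mu}{\prod_k\big((p^k)!\big)^{d_k}}\equiv\prod_k(\theta)_{d_k}\pmod p.
$$
*The right side is nonzero modulo $p$ exactly when all $d_k\le H$.*

*Proof.* The first term of $\theta,\theta+1,\dots$ that vanishes modulo $p$ is $\theta+H=\theta p$. This gives the last assertion.

The left side is the product of $(\theta)_\mu/\mu!$ and the multinomial coefficient $\mu!/\prod_k((p^k)!)^{d_k}$. The first factor equals $4^{-\mu}\binom{2\mu}\mu$ or $1$, so it is $p$-integral. The second is divisible by $\prod_kd_k!$, since blocks of equal size can be permuted freely. Hence both sides vanish if some $d_k\ge p$.

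Otherwise the $d_k$ are the digits of $\mu$ in base $p$. By Lucas' theorem the multinomial coefficient is congruent to $\prod_kd_k!$. Also $\binom{2\mu}\mu\equiv\prod_k\binom{2d_k}{d_k}$, where both sides vanish if doubling $\mu$ produces a carry. Finally $4^\mu\equiv\prod_k4^{d_k}$. Multiplying these congruences proves the lemma. ∎

Give each position integer *charges* $u_{tk}\ge0$, for $1\le k\le D$, and set $\mu_t=\sum_ku_{tk}p^k$. The *loads* of a walk are $d_{ik}(\gamma)=\sum_{t:\gamma_t=i}u_{tk}$.

**Lemma 2.2.** *Let $p$ be good and $\Omega=(2a)^{\sum_t\mu_t}\prod_{t,k}((p^k)!)^{u_{tk}}$. Then*
$$
\frac{\langle\operatorname{Tr}w\rangle}\Omega\equiv\sum_\gamma\Phi(\gamma)\prod_{i,k}(\theta)_{d_{ik}(\gamma)}\pmod p. \tag{2.6}
$$

*Proof.* If $p$ divides $\mu$, then
$$
\frac{\mathbb E_0\,\xi^{2\mu+j}}{\mathbb E_0\,\xi^{2\mu}}\equiv\mathbb E_0\,\xi^j\pmod p.
$$
Indeed, both sides vanish for odd $j$, and for $j=2l$ the left side is $(2a)^l(\theta+\mu)_l$.

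Fix $\gamma$ and put $m_i=\sum_kd_{ik}p^k$. Apply the last congruence to every variable in every monomial of $\Delta^2F_\gamma$. Since $\mathbb E_0[\Delta^2]$ is a unit, we obtain
$$
\frac{\mathbb E\big[F_\gamma\prod_i\xi_i^{2m_i}\big]}{\prod_i\mathbb E_0\,\xi^{2m_i}}\equiv\Phi(\gamma).
$$
By Lemma 2.1, $\Omega^{-1}\prod_i\mathbb E_0\,\xi^{2m_i}\equiv\prod_{i,k}(\theta)_{d_{ik}}$. Multiply the two congruences and sum over $\gamma$. ∎

We now use the charges to select walks. Fix distinct positions $t_1,\dots,t_N$, called *anchors*. A *constraint* consists of integers $u_t,\nu_i\in[0,s^2]$ with $\sum_tu_t=\sum_i\nu_i$. Given some constraints, call $\gamma$ *admissible* if $\gamma_{t_i}=i$ for all $i$ and, for each constraint,
$$
\sum_{t:\gamma_t=i}u_t=\nu_i\qquad(1\le i\le N).
$$

**Proposition 2.3.** *Suppose there are at most seven constraints. Suppose also that every admissible walk has weight $0$ or $\Phi_0$, where $\Phi_0\ne0$ is a given rational number with $s^{O(1)}$ digits. Then the number of admissible walks of weight $\Phi_0$ can be computed in time $s^{O(1)}$ from $s$ single-trace correlators of size $N$ and length $s^{O(1)}$.*

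*Proof.* Take a good prime $p>2s^2$, so that $H\ge s^2$. We use $D\le8$ kinds of charge. The first equals $H$ on the anchors and $0$ elsewhere. Each constraint supplies one more, equal to $u_t$, increased by $H-\nu_i$ when $t=t_i$.

The total charge of each kind is $NH$. A term of (2.6) vanishes if any load exceeds $H$, so in the surviving terms all loads equal $H$. For the first kind, this says that the anchors occupy different indices. By symmetry we may assume $\gamma_{t_i}=i$, at the price of a factor $N!$. The remaining conditions are then exactly the constraints. Therefore
$$
\frac{\langle\operatorname{Tr}w\rangle}\Omega\equiv N!\,\big((\theta)_H\big)^{ND}\sum_{\gamma\text{ admissible}}\Phi(\gamma)\pmod p.
$$

The prefactor is a unit. If $\Phi_0$ is also a unit, we learn the required number modulo $p$. That number is at most $N^s\le s^s$, so $s$ such primes determine it by the Chinese remainder theorem. Only $s^{O(1)}$ primes are excluded, so Chebyshev's estimate allows us to take all of them of size $s^{O(1)}$. The length of $w$ and the number of digits of $\Omega$ are $p^{O(1)}$. ∎

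Constraints will mostly be used in pairs, as follows. Let $T_1,\dots,T_h$ be disjoint sets of positions and $J_1,\dots,J_h$ disjoint nonempty sets of indices. Let the multiplicities $m_i\ge0$ satisfy $\sum_{i\in J_j}m_i=|T_j|$. A *list condition* requires $\gamma$ to map each $T_j$ into $J_j$, sending exactly $m_i$ of these positions to $i$.

A list condition is equivalent to the following two constraints, in which all unspecified entries are zero:
$$
(u_t,\nu_i)=(1,m_i)\quad\text{and}\quad(u_t,\nu_i)=(j,\,jm_i),\qquad t\in T_j,\ i\in J_j.
$$
Indeed, these force an index $i\in J_1$ to receive $m_i$ listed positions whose labels add up to $m_i$. All of them must lie in $T_1$. This exhausts $T_1$, and one continues by induction. The converse is immediate.

*Pinning* some positions to prescribed indices is the list condition in which all $J_j$ are singletons. We always pin at least one position to each index, and choose the anchors among the pinned positions.

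### 2.3 Proofs of Theorems 1.1 and 1.2

**Proposition 2.4.** *Consider $q^2$ equations*
$$
\sum_{\tau=1}^\ell g_{e\tau}z_\tau=h_e,\qquad e\in(\mathbb Z/q\mathbb Z)^2,
$$
*with nonnegative integers $g_{e\tau},h_e$. Put $\Lambda=\ell+q^2+\sum g_{e\tau}+\sum h_e$. Under the hypotheses of Theorem 1.1, the number of solutions $z\in\{0,1\}^\ell$ can be computed in time $\Lambda^{O(1)}$ from single-trace correlators of size $N=6q+1$.*

*Proof.* The two constant vectors $z$ can be tested directly. We count separately the solutions with $k_1$ ones and $k_0=\ell-k_1$ zeros, for $0<k_1<\ell$. Put
$$
v_{e\tau}=g_{e\tau}+\Lambda,\qquad\beta^1_e=h_e+k_1\Lambda,\qquad\beta^0_e=\sum_\tau v_{e\tau}-\beta_e^1.
$$
All these numbers are positive. Since $\sum_\tau g_{e\tau}$ and $h_e$ are smaller than $\Lambda$, the vectors to be counted are exactly the solutions of
$$
\sum_{\tau:\,z_\tau=\sigma}v_{e\tau}=\beta_e^\sigma\qquad\text{for all $e$ and for }\sigma=0,1. \tag{2.7}
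$$

*The indices.* Let $\Gamma$ be the directed graph with $3q$ vertices $\mathsf A_i,\mathsf B_i,\mathsf C_i$, where $i\in\mathbb Z/q\mathbb Z$, and with one triangle
$$
\mathsf A_i\to\mathsf B_j\to\mathsf C_{i+j}\to\mathsf A_i
$$
for each $e=(i,j)$. It is connected, its $q^2$ triangles share no arc, and no arc is the reverse of another. The indices are a symbol $*$ and the pairs $(u,\sigma)$, where $u$ is a vertex and $\sigma\in\{0,1\}$ is called the *sheet*. There are $6q+1$ of them.

*The positions.* Given positive integers $v=(v_e)$, Euler's theorem provides a closed path $\mathcal C(v)$ based at $\mathsf A_0$ that uses each arc of the triangle $e$ exactly $v_e$ times. The *block* of a closed path consists of one position pinned to $*$, followed by one position for each successive vertex of the path, including both ends. We arrange $\ell+2$ blocks in a cycle:

- For each $\tau$, a *free* block for $\mathcal C(v_{\cdot\tau})$. A position corresponding to the vertex $u$ must be sent to $(u,0)$ or $(u,1)$.
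- For each $\sigma$, a block for the reverse of $\mathcal C(\beta^\sigma)$, with its vertex positions pinned to the sheet $\sigma$.

The requirement on the free blocks is imposed as a list condition, with multiplicities
$$
m_{(u,\sigma)}=\sum_{e\ni u}\beta_e^\sigma+k_\sigma\,\delta_{u,\mathsf A_0}.
$$
Summed over $\sigma$, these give the number of free positions corresponding to $u$, as a list condition requires. Every index carries a pinned position, because all $\beta_e^\sigma$ are positive. We have used four constraints and $s=2(\ell+2)+6\sum v_{e\tau}=\Lambda^{O(1)}$ positions.

*The weights.* Consecutive positions of an admissible walk have different indices, so (2.5) applies. Suppose the walk is balanced. A step between two vertex positions of a free block lies over an arc of $\Gamma$. The opposite step lies over a reversed arc, so it can occur only in one of the two pinned blocks. Those blocks never change sheet. Hence each free block stays on a single sheet $z_\tau$, and balance over the triangle $e$ on the sheet $\sigma$ is equation (2.7).

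Conversely, a solution of (2.7) defines a walk with the prescribed multiplicities. This walk is balanced: the steps over $\Gamma$ balance by (2.7), and each block is entered from $*$ and left for $*$ at the same index. Its weight is
$$
\Phi_0=\kappa^{s/2}\prod_{\sigma=0,1}\Big[(k_\sigma+1)!\prod_e(\beta_e^\sigma!)^3\Big],
$$
which does not depend on the solution. Proposition 2.3 now counts the solutions. ∎

*Proof of Theorem 1.1.* Introduce a $0/1$ variable for each input and each gate. For a gate with inputs $z',z''$ and value $z$, introduce one more variable $\tilde z$ and impose
$$
z'+z''+2z+\tilde z=3.
$$
This forces $z=\mathrm{NAND}(z',z'')$ and determines $\tilde z$. One further equation sets the output equal to $1$. We obtain at most $L$ equations, whose solutions correspond bijectively to the satisfying assignments. Pad the system with equations $0=0$ and apply Proposition 2.4 with $q=\lceil\sqrt L\,\rceil$. ∎

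*Proof of Theorem 1.2.* If $ab=c^2$, both matrices are scalar multiples of one GUE matrix, and (1.1) applies. If $ab\neq c^2$ and $(a,b)\ne(0,0)$, then #P-hardness follows from Theorem 1.1. The case $a=b=0\ne c$ is treated in Appendix A.

For the second statement we may assume $\epsilon<1$. A CNF formula of length $L$ is a circuit of size $O(L)$. By Theorem 1.1, an algorithm with the stated running time would decide its satisfiability in time $2^{O(L^{1-\epsilon/2}\log L)}$, contrary to SH. ∎

### 2.4 Proof of Theorem 1.3

Let $\langle\cdot\rangle_0$ denote the Gaussian model $(1,1,0)$. We shall compute the integer $g=\langle\operatorname{Tr}w\rangle_0$ in polynomial time from approximations to the correlators (1.3), *with the same $N$*. Both assertions then follow from Theorem 1.1 as above. We may assume that $n$ is even, since otherwise $g=0$.

Add a constant to $V_1$ so that the confinement inequality holds with $C=0$ and with $\delta$ rational. Put $T=\delta\operatorname{Tr}(M_1^2+M_2^2)$. If $U$ is the matrix of relative angles, then
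$$
S=\sum_{i,j}|U_{ij}|^2\big(V_1(\xi_i)+V_2(\eta_j)-\xi_i\eta_j\big).
$$
Hence $T\le S\le C_1N(1+T)^d$ for a fixed integer $C_1\ge1$.

For an integer $B\ge1$ set $K=6C_1N(1+16B)^d$, and define
$$
\Pi=\Big(1-\frac T{8K}\Big)^K\sum_{j=0}^K\frac{S^j}{j!},\qquad\chi=\max\Big(1-\frac T{8K},\,0\Big)^K.
$$
We claim that the polynomial $\Pi$ makes the weight almost radial:
$$
|\Pi e^{-S}-\chi|\le e^{-B}e^{-T/16}. \tag{2.8}
$$
Let $\rho=e^{-S}\sum_{j\le K}S^j/j!\in[0,1]$. Then $1-\rho\le S^{K+1}/(K+1)!$ and $\rho\le2^Ke^{-S/2}$. There are three ranges.

- If $T\le16B$, then $S\le K/6$, and the difference is $\chi(1-\rho)\le2^{-K}e^{-T/8}$.
- If $16B<T\le8K$, the difference is at most $\chi\le e^{-T/8}$.
- If $T>8K$, it is at most $e^{T/8}\,2^Ke^{-T/2}\le e^{-T/4}$.

Each bound implies (2.8) in its range.

Now put $f=T^{n/2}/\langle T^{n/2}\rangle_0$, where $\langle T^{n/2}\rangle_0=(2\delta)^{n/2}(N^2)_{n/2}$. The polynomial $\operatorname{Tr}w-gf$ is homogeneous and has Gaussian mean zero. It therefore has mean zero on every sphere $T=\text{const}$, so
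$$
\int\chi\,(\operatorname{Tr}w-gf)=0.
$$

Normalize Lebesgue measure by $\int e^{-T}=1$. Its image under $T$ is then $T^{N^2-1}dT/(N^2-1)!$, and $\mathcal Z:=\int e^{-S}\le1$. We have $|\operatorname{Tr}w|\le N(T/\delta)^{n/2}$, and $\chi\ge7/8$ for $T\le1$. These bounds give an explicit $J=2^{(n+N)^{O(1)}}$, independent of $B$, such that
$$
|g|\le J,\qquad\int\big(|\operatorname{Tr}w|+(1+|g|)f\big)e^{-T/16}\le J,\qquad\int\chi f\ge\frac1J.
$$
Choose $B=(n+N)^{O(1)}$ with $e^B\ge10J^2$. By (2.8),
$$
\mathcal Z\,\big|\langle\Pi\,(\operatorname{Tr}w-gf)\rangle_{V_1,V_2}\big|\le\frac1{10J},\qquad\mathcal Z\,\langle\Pi f\rangle_{V_1,V_2}\ge\frac9{10J}.
$$
The ratio $\langle\Pi\operatorname{Tr}w\rangle_{V_1,V_2}/\langle\Pi f\rangle_{V_1,V_2}$ is thus within $1/9$ of the integer $g$, and its denominator is at least $9/(10J)$.

Both $\Pi$ and $\Pi f$ have degree $(n+N)^{O(1)}$ in the $2d+1$ short traces of (1.3). Since $d$ is fixed, the numerator and denominator are combinations of polynomially many correlators (1.3), the denominator using the empty word. The coefficients are rational and have polynomially many digits. Polynomially many binary places of each correlator therefore determine $g$ by rounding. ∎

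## 3 Conclusions

Formula (1.2) extends to $2R$ arcs with $R!$ determinants and, under the conditions of Theorem 1.4, with no fewer. A formula of any other shape that covers all words cannot be evaluated in polynomial time, unless every problem in #P can. Under SH, the relative angles also separate mixed from non-mixed correlators: the exponent of the cost is $N^{2-o(1)}$ for the former and $O(N)$ for the latter.

Three questions remain open. For the complex matrix model we prove #P-hardness, but not the bound on the exponent. For non-Gaussian potentials we do not know whether the short traces in (1.3) can be dropped. Finally, our reductions need exact values or many digits, and say nothing about approximation to a fixed relative error.

## Appendix A. The Gaussian complex matrix model

We prove #P-hardness for $a=b=0\ne c$. By scaling we may take $c=1$, so that $M_1=Z$ and $M_2=Z^\dagger$ for a complex Gaussian matrix $Z$.

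Up to unitary conjugation, $Z=X^{1/2}U$, where $U$ is Haar distributed and independent of the diagonal matrix $X=ZZ^\dagger$. The average over $X$ is again $\mathbb Ef=\mathbb E_0[\Delta^2f]/\mathbb E_0[\Delta^2]$, now with
$$
\mathbb E_0\,\xi^\mu=(1)_\mu,\qquad\mathbb E_0[\Delta^2]=\prod_{j=1}^Nj!\,(j-1)!.
$$

For even $s$, take $w=\prod_{t=1}^s(ZZ^\dagger)^{\mu_t}Z_t$, where $Z_t=Z$ for odd $t$ and $Z_t=Z^\dagger$ for even $t$. Then
$$
\langle\operatorname{Tr}w\rangle=\sum_\gamma\mathbb E\Big[F_\gamma\prod_t\xi_{\gamma_t}^{\mu_t}\Big],\qquad F_\gamma=\int dU\prod_{t\text{ odd}}\xi_{\gamma_t}\,U_{\gamma_t\gamma_{t+1}}\overline{U_{\gamma_{t+2}\gamma_{t+1}}}.
$$
By [16], a Haar moment of degree $r=s/2$ in each of $U$ and $\overline U$ is a sum of values of
$$
\operatorname{Wg}(\sigma)=\frac1{r!}\sum_{\lambda\vdash r,\ \ell(\lambda)\le N}\frac{\chi^\lambda(1)\chi^\lambda(\sigma)}{\prod_{(i,j)\in\lambda}(N+j-i)}.
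$$
So $F_\gamma$ has $p$-integral coefficients for every prime $p>N+s$, and we call all such primes good.

If $p$ divides $\mu$, then $\mathbb E_0\,\xi^{\mu+j}/\mathbb E_0\,\xi^\mu=(1+\mu)_j\equiv j!$. The proofs of Lemma 2.2 and Proposition 2.3 therefore apply with $\theta=1$ and $\Phi(\gamma)=\mathbb EF_\gamma$, omitting the power of $2a$ from $\Omega$.

We reduce from counting perfect matchings in a bipartite graph, which is #P-hard [17]. The encoding follows the classical reduction from matching to partition problems [18]. We may assume that the two sides have equal size and that no vertex is isolated. Let the graph have $m$ edges.

The indices are the edges and a symbol $*$, so $N=m+1$. Take $s=6m$ and pin all odd positions to $*$. Pin one even position to each edge. Divide the remaining $2m$ even positions into sets $T_v$ of size $\deg v$, one for each vertex $v$, and mark one element of each set.

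Impose two list conditions, one for each side of the graph, requiring $T_v$ to map bijectively onto the edges at $v$. The seventh constraint has $u_t=1$ on the marked positions of left vertices and on the unmarked positions of right vertices, and $\nu_e=1$ on the edges. Its other entries are zero, and both of its totals equal $m$.

This last constraint says that an edge receives a marked position from the left if and only if it receives one from the right. Such edges form a perfect matching, and each perfect matching arises from exactly $\prod_v(\deg v-1)!$ admissible walks.

Every admissible walk visits each edge three times. Its weight is therefore
$$
\Phi_0=\mathbb E[\xi_*^{3m}]\int dU\prod_e|U_{*e}|^6=\frac{\langle\operatorname{Tr}(ZZ^\dagger)^{3m}\rangle}N\cdot\frac{m!\,6^m}{(4m)!}>0,
$$
which one more correlator determines. Proposition 2.3 now gives the number of perfect matchings. ∎
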